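# The Price of Non-Convexity in Online Min-Max Load Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online min-max load balancing among $N$ workers over $T$ rounds. The local costs are non-decreasing, $L$-Lipschitz, fixed in advance, and revealed after each round. We ask what is lost by not assuming that they are convex, when the benchmark is an arbitrary sequence of partitions with $\ell_1$ path length $P$. For randomized algorithms with unlimited computation, only a constant factor is lost: with or without convexity, the minimax regret is $\Theta\big(L\min\{T/N,\sqrt{T(1+P)\ln N/N}\}\big)$. Two scalars per worker per round suffice to come within a logarithmic factor of this rate. For deterministic or efficient algorithms the answer is different. If every local cost lies between a convex function and that function plus $\kappa\le L/N$, a deterministic polynomial-time algorithm attains the minimax rate plus $\kappa T$. No deterministic algorithm guarantees regret below $(1-1/N)\kappa T$. For fixed $\epsilon>0$, no randomized polynomial-time algorithm guarantees $(1-\epsilon)\kappa T$ over a polynomial horizon, unless NP has randomized subexponential-time algorithms.**

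## I. Introduction

A round of synchronous parallel computation ends when its slowest worker finishes. A scheduler must therefore divide the workload so as to keep the largest local cost small, usually before it knows how fast the workers will be. Wang and Liang [1] formulated this task as online min-max load balancing and proposed DOLBIE, in which the non-stragglers cautiously take over work from the straggler. Their model is distinctive in that the local costs need only be monotone and Lipschitz. Convexity is not required.

The guarantee in [1] is stated against the instantaneous minimizers, and it is linear in $T$ even when these do not move. In a noisy system, no algorithm can keep up with that benchmark. A more attainable goal is to match the best fixed partition, or the best slowly changing sequence of partitions. For convex costs, online gradient descent achieves this [2]. We ask whether convexity can be dropped here as well, and at what price.

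Three difficulties arise. 1) Generic methods for non-convex losses have regret that grows with $N$, whereas equal assignment is always within $L/N$ of the optimum. 2) A benchmark with a short path length may still change in every round. 3) Without convexity, the average of two good partitions may be a bad one.

To state our results, define

$$R(P)=\min\Big\{\frac TN,\ \sqrt{\frac{T(1+P)\ln N}{N}}\Big\}.$$

For non-decreasing $L$-Lipschitz costs that are fixed in advance, we prove the following.

- **Non-convexity does not change the minimax rate.** A randomized algorithm, Sketched Plans Learned In a Tree (SPLIT), has regret $O(LR(P))$ against every benchmark of path length $P$, without knowing $P$. A matching lower bound holds for linear costs, for all $N\ge2$, $T$, and $P$. If each worker sends only two scalars per round, SPLIT loses a factor $O(\ln(NT))$. SPLIT does not run in polynomial time.
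- **An efficient algorithm pays only for the distance to convexity.** When the costs have non-convexity at most $\kappa$, the deterministic polynomial-time algorithm COmmon-quantile Risk-averse Assistance (CORA) has regret $\kappa T+O(LR(P))$. In particular, it is minimax optimal for convex costs. A randomized version removes the term $\kappa T$ if the total workload need only be correct in expectation.
- **This payment is necessary.** For $\kappa\le L/N$, deterministic algorithms cannot reduce the coefficient of $\kappa T$ below $1-1/N$. Randomized polynomial-time algorithms cannot reduce it to any constant below one over a polynomial horizon, unless NP has randomized subexponential-time algorithms. At $\kappa=L/N$, equal assignment is therefore asymptotically optimal for both classes in the worst case.

Section II reviews prior work, and Section III sets up the problem. The algorithms are described in Section IV and analyzed in Section V. Section VI proves the lower bounds, and Section VII concludes.

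## II. Related Work

### A. Online Min-Max Load Balancing

The closest work is [1], together with its counterpart for decreasing costs [3]. Both compare only with the instantaneous minimizers, and the bound in [1] is at least $LT\sqrt{N-1}/2$. Our upper bounds hold for every benchmark sequence, including those minimizers. In learning with global costs [4], [5], linear loads are summed over time before the maximum is taken. In [6], a per-round maximum of convex latencies is combined with reconfiguration costs and evaluated by its competitive ratio. Neither model covers ours.

### B. Dynamic Regret and Non-Convex Online Learning

For convex costs, the general bound of [7] gives regret $O(L\sqrt{T(1+P_2)})$, where $P_2$ is the Euclidean path length. Our rate is smaller by a factor of order $\sqrt{N/\ln N}$ for a fixed benchmark. Since $P\le\sqrt N P_2$, it is smaller by at least order $N^{1/4}/\sqrt{\ln N}$ in general. For non-convex Lipschitz losses, continuous exponential weights [8] and the perturbed leader [9] attain static regret $\tilde O(\sqrt T)$, with a factor that grows polynomially in $N$. In contrast, our rate decreases in $N$, covers moving benchmarks, and has no $\ln T$ factor.

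We borrow several techniques. The tree of learners in SPLIT follows the algorithmic chaining of [10]. Its sketches adapt the tree encoding of [11], and its corrected losses follow the idea behind second-order expert bounds [12]. Our contribution there is a choice of tolerances, rates, and corrections under which the contributions of all scales sum to the optimal order. CORA combines the common-quantile extension of submodular functions [13], [14] with the shifted entropy of [15]. Combining copies tuned to different path lengths is standard [7].

### C. Computational Hardness

Bampis et al. [16] derived hardness of online learning from offline hardness for several discrete min-max problems. We use the same general route, starting from the bipartite expansion theorem of Khot and Saket [17]. In our problem the feasible set is only a simplex, and the resulting threshold is matched by an algorithm.

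## III. Motivation and Problem Formulation

### A. Example 1: Randomly Slowed Workers

Suppose two workers each have cost $y$ for workload $y$, and in every round a fair coin selects one whose cost is doubled. The instantaneous optimum is $2/3$, but any partition chosen beforehand has expected cost at least $1$. Every algorithm thus has linear regret against the instantaneous minimizers. Comparison with fixed or slowly changing partitions still separates good algorithms from bad ones.

### B. Example 2: Latency Plateaus

The latency of an accelerator may rise while its pipeline fills, stay flat while it has idle parallel units, and rise again beyond its capacity. Such a cost is monotone and Lipschitz but not convex. Our hardness result uses only costs of this shape, with at most three linear pieces.

### C. General Problem Formulation

There are $N\ge2$ workers, and $\mathcal F=\{\boldsymbol x\in[0,1]^N:\sum_i x_i=1\}$ is the set of partitions. In round $t=1,\dots,T$, the algorithm selects $\boldsymbol x_t\in\mathcal F$, possibly at random, and pays $f_t(\boldsymbol x_t)$, where

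$$f_t(\boldsymbol x)=\max_i f_{i,t}(x_i).$$

The local costs of round $t$ are revealed afterward. The algorithm knows $N$, $T$, and $L$.

**Assumption 1.** *The functions $f_{i,t}:[0,1]\to\mathbb R$ are non-decreasing and $L$-Lipschitz, and they are fixed before the first round.*

The costs have *non-convexity at most $\kappa$* if for each $i$ and $t$ there is a convex $\breve f_{i,t}$ with $\breve f_{i,t}\le f_{i,t}\le\breve f_{i,t}+\kappa$. This measure goes back to [18].

A *plan* is a sequence $\boldsymbol u=(\boldsymbol u_1,\dots,\boldsymbol u_T)\in\mathcal F^T$. Its path length and the dynamic regret against it are

$$P(\boldsymbol u)=\sum_{t=2}^T\|\boldsymbol u_t-\boldsymbol u_{t-1}\|_1,\qquad \mathrm{Reg}_T(\boldsymbol u)=\mathbb E\sum_{t=1}^T f_t(\boldsymbol x_t)-\sum_{t=1}^T f_t(\boldsymbol u_t).$$

The plan may depend on the entire cost sequence. A constant plan is called a fixed partition.

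## IV. Load Balancing Without Convexity

### A. Important Quantities $g_t$ and $\boldsymbol x'_t(\lambda)$

For $y\in[0,1]$ and $\boldsymbol x\in[0,1]^N$, define the normalized costs

$$g_{i,t}(y)=\frac{f_{i,t}(y)-f_t(\boldsymbol 0)}{L},\qquad g_t(\boldsymbol x)=\max_i g_{i,t}(x_i).$$

Assumption 1 gives

$$0\le g_t(\boldsymbol x)\le\|\boldsymbol x\|_\infty,\qquad |g_t(\boldsymbol x)-g_t(\boldsymbol y)|\le\|\boldsymbol x-\boldsymbol y\|_\infty. \tag{1}$$

Let $B=T/N$. By (1), equal assignment has total normalized cost at most $B$, so its regret is at most $LB$.

The largest workload that worker $i$ can accept at level $\lambda\in[0,1]$ is

$$x'_{i,t}(\lambda)=\max\{y\in[0,1]:g_{i,t}(y)\le\lambda\}.$$

DOLBIE uses this quantity at the level $\lambda=g_t(\boldsymbol x_t)$. We use it at other levels too. Note that $g_t(\boldsymbol x)>\lambda$ if and only if $x_i>x'_{i,t}(\lambda)$ for some $i$.

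This yields a *two-scalar feedback* protocol. After round $t$, each worker sends $f_{i,t}(0)$ to the master. The master independently draws $\lambda_t\in[0,1]$ with density

$$\zeta(\lambda)=\frac1{(\lambda+1/N)\ln(N+1)}$$

and broadcasts $f_t(\boldsymbol 0)+L\lambda_t$. Each worker replies with $x'_{i,t}(\lambda_t)$. The master can then evaluate

$$\hat g_t(\boldsymbol x)=\mathbf 1\{g_t(\boldsymbol x)>\lambda_t\}/\zeta(\lambda_t)$$

at every $\boldsymbol x$, and $\mathbb E\hat g_t(\boldsymbol x)=g_t(\boldsymbol x)$. If $g_t(\boldsymbol y)\le g_t(\boldsymbol x)$, then $\hat g_t(\boldsymbol y)\le\hat g_t(\boldsymbol x)$ and

$$\mathbb E\big(\hat g_t(\boldsymbol x)-\hat g_t(\boldsymbol y)\big)^2=\int_{g_t(\boldsymbol y)}^{g_t(\boldsymbol x)}\frac{d\lambda}{\zeta(\lambda)}\le\big(g_t(\boldsymbol x)-g_t(\boldsymbol y)\big)\Big(g_t(\boldsymbol x)+\frac1N\Big)\ln(N+1). \tag{2}$$

When the master instead has access to the local cost functions, we speak of *full feedback*.

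### B. Algorithm Design

Both algorithms maintain the distribution of a random workload vector $\boldsymbol X_t$, called the *proposal*. We use Hedge [19] as a component. Given a prior $\pi$, a rate $\nu$, and losses $c_s(\cdot)$, it assigns option $j$ the probability $\omega_t(j)\propto\pi(j)\exp(-\nu\sum_{s<t}c_s(j))$.

***1) SPLIT:*** The parameters are a rate $\eta>0$ and a budget $V\in\{2,4,8,\dots\}$. Let $\mathcal U_V$ be the set of plans with $P(\boldsymbol u)+2\le V$. Put $h=\lceil\log_2(NT)\rceil$, $n=2^h$, and $K=2h$.

We write a plan as a vector $\boldsymbol z\in[0,1]^n$ by listing the $T$ workloads of worker 1, then those of worker 2, and so on, and padding with zeros. A dyadic interval $I\subseteq\{1,\dots,n\}$ of depth $d(I)$ has $n2^{-d(I)}$ positions. Its oscillation is $\mathrm{osc}(I)=\max_I\boldsymbol z-\min_I\boldsymbol z$. Its tolerance at level $k\ge0$ is

$$\theta_k(I)=2^{-k}\rho_{d(I)},\qquad \rho_d=2^{\max\{d-D,\,0\}/2}.$$

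With full feedback we take $D=\log_2V+\lceil2\log_2N\rceil$. With two-scalar feedback we take $D=h$, so that every tolerance at level $k$ equals $2^{-k}$. Intervals of depth greater than $D$ are called *deep*. Their looser tolerances remove the factor $\ln T$ from the regret.

An interval is *$k$-active* if $\mathrm{osc}(I)>\theta_k(I)$. Ancestors of $k$-active intervals are $k$-active, and singletons never are. The maximal dyadic intervals that are not $k$-active therefore partition $\{1,\dots,n\}$. We call them the *$k$-pieces*. Their number $m_k$ is one more than the number of $k$-active intervals.

The *$k$-sketch* of a plan consists of its $k$-pieces, each labeled with $\lfloor\min_I\boldsymbol z/\theta_k(I)\rfloor$. On a piece $I$ with label $a$,

$$a\,\theta_k(I)\le z_j<(a+2)\,\theta_k(I),\qquad j\in I. \tag{3}$$

No interval is 0-active and $\min\boldsymbol z<1$, so all plans have the same 0-sketch.

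We form a finite tree whose level-$k$ nodes, for $0\le k\le K$, are the classes of plans in $\mathcal U_V$ that agree in sketches $0,\dots,k$. A child whose newest sketch has $m$ pieces receives prior weight proportional to $25^{-m}$ among its siblings. Each leaf stores one plan from its class. Finally, define the corrected losses

$$\varphi_k(y)=y+2\eta\sum_{j=0}^{k-1}2^j\min\{y,2^{1-j}\}^2,\qquad y\ge0. \tag{4}$$

> **Algorithm 1: SPLIT with parameters $(V,\eta)$**
>
> **Initialization:** At every node of level $k<K$, start Hedge over its children with rate $\eta2^k$.
>
> **for** round $t=1,\dots,T$ **do**
> 1. Walk from the root to a leaf according to the Hedge probabilities. Propose the round-$t$ partition of the plan stored there.
> 2. Let $\mathbb E_{v,t}$ denote expectation over the proposal $\boldsymbol X$ of such a walk started at node $v$.
> 3. At every node of level $k<K$, charge each child $v'$ the loss $\mathbb E_{v',t}[\varphi_{k+1}(g_t(\boldsymbol X))]$. With two-scalar feedback, charge $\mathbb E_{v',t}[\hat g_t(\boldsymbol X)]$ instead.

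***2) CORA:*** This algorithm uses full feedback and has a rate $\eta>0$. Workloads are discretized in steps of $1/M$, where $M=T$. The state $\boldsymbol p_t$ lies in

$$\mathcal K=\Big\{\boldsymbol p\in[0,1]^{N\times M}:\ p_{i,1}\ge\dots\ge p_{i,M}\ \ \forall i,\quad\sum_{i,r}p_{i,r}=M\Big\}.$$

Given $\boldsymbol p\in\mathcal K$, all workers share one uniform random number $\xi\in[0,1]$, and the proposal is $X_i=|\{r:p_{i,r}>\xi\}|/M$. Thus $\mathbb E\boldsymbol X\in\mathcal F$.

Fix a round $t$ and a level $\lambda$. For a worker with $x'_{i,t}(\lambda)<1$, let $r_i(\lambda)$ be the unique $r$ with

$$g_{i,t}\big((r-1)/M\big)\le\lambda<g_{i,t}(r/M). \tag{5}$$

This worker's *risk* is $\Pr(X_i>x'_{i,t}(\lambda))=p_{i,r_i(\lambda)}$. Among these workers, let $s(\lambda)$ be the one with the highest risk, with ties broken by index. If there is no such worker, $s(\lambda)$ is undefined. Let $\gamma_{i,r}$ be the length of the set

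$$\{\lambda\in[0,1]:s(\lambda)=i,\ r_i(\lambda)=r\}.$$

Because $\xi$ is shared, $\Pr(g_t(\boldsymbol X)>\lambda)$ equals the highest risk, or zero if $s(\lambda)$ is undefined. Integrating over $\lambda$, and using (5) for the first bound, we obtain

$$0\le\gamma_{i,r}\le\frac1M,\qquad\sum_{i,r}\gamma_{i,r}\le1,\qquad\langle\boldsymbol\gamma,\boldsymbol p\rangle=\mathbb E g_t(\boldsymbol X). \tag{6}$$

In each update, the riskiest worker at every level is penalized, and a projection restores the total workload. Let

$$\mathcal D(\boldsymbol w\|\boldsymbol w')=\frac1M\sum_{i,r}\Big(w_{i,r}\ln\frac{w_{i,r}}{w'_{i,r}}-w_{i,r}+w'_{i,r}\Big).$$

Scalar shifts, products, exponentials, and logarithms of arrays are taken entrywise.

> **Algorithm 2: CORA with parameter $\eta$**
>
> **Initialization:** Arbitrary $\boldsymbol p_1\in\mathcal K$.
>
> **for** round $t=1,\dots,T$ **do**
> 1. Use the proposal distribution defined by $\boldsymbol p_t$.
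> 2. After the costs are revealed, compute $\boldsymbol\gamma_t$.
> 3. Set $\boldsymbol w_t=\boldsymbol p_t+1/N$ and $\tilde{\boldsymbol w}_t=\boldsymbol w_t\exp(-\eta M\boldsymbol\gamma_t)$.
> 4. Set $\boldsymbol p_{t+1}=\arg\min_{\boldsymbol p\in\mathcal K}\mathcal D(\boldsymbol p+1/N\,\|\,\tilde{\boldsymbol w}_t)$.

***3) Unknown Path Length:*** Each variant is associated with two numbers $A,\Lambda\ge1$.

| Variant | $A$ | $\Lambda$ |
|---|---|---|
| SPLIT, full feedback | $224$ | $91\log_2N$ |
| SPLIT, two-scalar feedback | $K\ln(N+1)$ | $20h$ |
| CORA | $1$ | $\ln(N+1)$ |

For $j\ge1$, let $V_j=2^j$ and $\eta_j=\sqrt{\Lambda V_j/(AB)}$. We run one copy with these parameters for every $j$ such that $A\eta_j\le1/2$. If there is no such $j$, we use equal assignment.

The proposal distributions of the copies are mixed by Hedge, with rate $\eta_1$ and prior proportional to $2^{-j}$. A copy is charged the mean of $g_t$ under its proposal distribution, or the mean of $\hat g_t$ with two-scalar feedback. SPLIT plays a *sample* from the mixture. CORA plays the *mean* of the mixture, so it is deterministic. Both decisions lie in $\mathcal F$.

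### C. Computation and Communication Complexity

With two-scalar feedback, SPLIT communicates $O(N)$ scalars per round, as does the master-worker version of DOLBIE. Its tree, however, is of exponential size.

In CORA, each worker reports its cost at $T+1$ grid points. A sweep over these values computes $\boldsymbol\gamma_t$. Line 4 is a generalized isotonic regression [20]. To solve it, replace each row of $\ln\tilde{\boldsymbol w}_t$ by its non-increasing least-squares fit, exponentiate, multiply by a common scalar, and clip to $[1/N,1+1/N]$. The scalar is chosen so that the entries sum to $2M$, and it can be found by sorting. Over all copies, a round takes $O(NT\log^2(NT))$ arithmetic operations, counting $\exp$ and $\ln$ as one each.

## V. Dynamic Regret Analysis

Throughout this section, $C$ denotes an absolute constant.

**Theorem 1.** *Under Assumption 1, SPLIT with full feedback satisfies*

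$$\mathrm{Reg}_T(\boldsymbol u)\le CL\,R(P(\boldsymbol u))$$

*for every plan $\boldsymbol u$. With two-scalar feedback, it satisfies $\mathrm{Reg}_T(\boldsymbol u)\le CL\,R(P(\boldsymbol u))\ln(NT)$.*

*Proof.* Write $G(\boldsymbol u)=\sum_tg_t(\boldsymbol u_t)$. For a single copy, write $S=\sum_t\mathbb Eg_t(\boldsymbol X_t)$, where the expectation also covers the levels $\lambda_t$ if they are used. We will show that whenever $A\eta\le1/2$,

$$S-G(\boldsymbol u)\le A\eta(S+B)+\frac{\Lambda V}{\eta}+1\qquad\text{for all }\boldsymbol u\in\mathcal U_V. \tag{7}$$

We need three lemmas. The first is the standard bound for Hedge.

**Lemma 1.** *If $c_t(j)\ge a_t$ for all $j$ and $t$, then for every option $j^*$,*

$$\sum_{t,j}\omega_t(j)c_t(j)-\sum_tc_t(j^*)\le\frac1\nu\ln\frac1{\pi(j^*)}+\frac\nu2\sum_{t,j}\omega_t(j)\big(c_t(j)-a_t\big)^2.$$

***Proof of Lemma 1.*** Subtracting $a_t$ changes neither the probabilities nor the left side, so assume $a_t=0$. Let $Z_t=\sum_j\pi(j)\exp(-\nu\sum_{s<t}c_s(j))$. Since $\ln y\le y-1$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

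$$\ln\frac{Z_{t+1}}{Z_t}\le\sum_j\omega_t(j)\Big(-\nu c_t(j)+\frac{\nu^2}2c_t(j)^2\Big).$$

Sum over $t$, and use $Z_1=1$ and $Z_{T+1}\ge\pi(j^*)\exp(-\nu\sum_tc_t(j^*))$. □

**Lemma 2.** *If every copy satisfies (7), then the total expected normalized cost $\bar S$ of the mixed proposals satisfies, for every plan $\boldsymbol u$,*

$$\bar S-G(\boldsymbol u)\le\min\Big\{11B,\ 44\sqrt{A\Lambda B(1+P(\boldsymbol u))}\Big\}.$$

***Proof of Lemma 2.*** For all $j\ge1$, let

$$E_j=\sqrt{A\Lambda BV_j}=A\eta_jB=\Lambda V_j/\eta_j.$$

Copy $j$ is run exactly when $E_j\le B/2$, in which case $B\ge8$ and $E_j\ge1$. Let $S_j$ be its cost. Applying (7) to equal assignment gives $S_j\le B+(S_j+B)/2+B/2+1$, so $S_j\le5B$. Substituting this into (7),

$$S_j-G(\boldsymbol u)\le8E_j\qquad\text{for all }\boldsymbol u\in\mathcal U_{V_j}.$$

Lemma 1 with $a_t=0$ gives

$$\bar S\le S_j+j/\eta_1+A\eta_1\bar S. \tag{8}$$

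With full feedback, the last term arises because the losses lie in $[0,1]$. With two-scalar feedback, we take expectations in Lemma 1, noting that the distributions of round $t$ do not depend on $\lambda_t$. The last term then follows from Jensen's inequality and (2) with $\boldsymbol y=\boldsymbol 0$, which gives $\mathbb E\hat g_t(\boldsymbol x)^2\le2g_t(\boldsymbol x)\ln(N+1)$.

We have $1/\eta_1\le E_1/2\le B/4$. Hence (8) with $j=1$ gives $\bar S\le11B$. This also holds if no copy is run. Using (8) again, $\bar S-S_j\le(j/2+11)E_1\le12E_j$.

Now take the least $j$ with $V_j\ge P(\boldsymbol u)+2$, so that $V_j\le4(1+P(\boldsymbol u))$. If copy $j$ is run, then $\bar S-G(\boldsymbol u)\le20E_j$. Otherwise $\bar S\le11B\le22E_j$. □

**Lemma 3.** *Let $\boldsymbol u\in\mathcal U_V$, let $v_0,\dots,v_K$ be the nodes containing it, and let $\hat{\boldsymbol u}$ be the plan stored at $v_K$. Put $H_k=(\eta2^k)^{-1}\ln(1/\pi(v_{k+1}))$. Then:*

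*i) $G(\hat{\boldsymbol u})\le G(\boldsymbol u)+1$;*

*ii) $\sum_{k<K}H_k\le\Lambda V/\eta$;*

*iii) with full feedback, $\sum_{k<K}2^k\sum_{I}|I|\,\theta_k(I)^2\le28B$, where the inner sum is over the deep $k$-pieces of $\boldsymbol u$.*

***Proof of Lemma 3.*** By (3), corresponding entries of $\boldsymbol u$ and $\hat{\boldsymbol u}$ differ by at most $2\cdot2^{-2h}2^{h/2}\le2/n\le1/T$. Together with (1), this gives i).

For ii), we first bound the prior. Fix a node of level $k$. Every $k$-active interval is $(k+1)$-active, so each $(k+1)$-piece $I'$ lies within a $k$-piece $I$. Moreover, $\theta_k(I)\le2\theta_{k+1}(I')$. By (3), the label of $I'$ has at most five possible values. There are at most $4^{m-1}$ full binary trees with $m$ leaves, so at most $4^{m-1}5^m$ children have $m$ pieces. Since $\sum_{m\ge1}4^{m-1}5^m25^{-m}=1$, we conclude that $\pi(v_{k+1})\ge25^{-m_{k+1}}$. Therefore

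$$\sum_{k<K}H_k\le\frac{2\ln25}{\eta}\sum_{k=1}^K2^{-k}m_k. \tag{9}$$

Next, the vector $\boldsymbol z$ representing $\boldsymbol u$ satisfies

$$\sum_j|z_{j+1}-z_j|\le P(\boldsymbol u)+\sum_i(u_{i,1}+u_{i,T})\le V.$$

The oscillations at any one depth thus sum to at most $V$. For an interval $I$, let $\sigma(I)$ be the sum of $2^{-k}$ over all $k$ for which $I$ is $k$-active. Each such $k$ satisfies $k\ge1$ and $2^{-k}<\mathrm{osc}(I)/\rho_{d(I)}$. Hence $\sigma(I)\le\min\{1,2\,\mathrm{osc}(I)/\rho_{d(I)}\}$, and

$$\sum_{I:\,d(I)=d}\sigma(I)\le\min\{2^d,\ 2V/\rho_d\}. \tag{10}$$

Since $m_k-1$ counts the $k$-active intervals,

$$\sum_{k=1}^K2^{-k}m_k\le1+\sum_{d=0}^{h-1}\min\{2^d,\ 2V/\rho_d\}.$$

With two-scalar feedback, the right side is at most $3Vh$. With full feedback, the depths below $\log_2V$ contribute at most $V-1$. The depths from $\log_2V$ to $D$ contribute at most $2V(2\log_2N+2)$, and the deep ones contribute at most $2V\sum_{j\ge1}2^{-j/2}\le5V$. The right side is then at most $14V\log_2N$. In both cases, (9) gives ii).

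For iii), every deep $k$-piece $I$ is a half of a $k$-active interval $J$ of some depth $d\ge D$, and $2^k\theta_k(I)^2=2\cdot2^{-k}\rho_d^2$. By (10), the sum in iii) is at most

$$\sum_{J:\,d(J)\ge D}2|J|\rho_{d(J)}^2\,\sigma(J)\le4Vn\sum_{d\ge D}2^{-d}\rho_d\le14Vn2^{-D}\le28B.$$

The last step uses $n\le2NT$ and $2^D\ge VN^2$. □

We return to the proof of Theorem 1 and establish (7). Fix $\boldsymbol u\in\mathcal U_V$ and use the notation of Lemma 3. Let $a_{k,t}$ be the least value of $g_t$ among the round-$t$ partitions of the plans stored below $v_k$. All these plans have the same $k$-sketch as $\boldsymbol u$.

*Full feedback.* Wherever it is differentiable, the sum in (4) has derivative at most $2y\sum_{j:\,2^j<2/y}2^j\le8$. Hence every $\varphi_k$ is non-decreasing and $(1+16\eta)$-Lipschitz, with $\varphi_k(0)=0$. Also, $1+16\eta\le2$.

Round $t$ occupies $N$ positions of $\boldsymbol z$. Let $e_{k,t}$ be the sum of $\theta_k(I)^2$ over those positions whose $k$-piece $I$ is deep. By (1) and (3), any proposal $\boldsymbol X$ from below $v_k$ satisfies

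$$\big(g_t(\boldsymbol X)-a_{k,t}\big)^2\le\min\{g_t(\boldsymbol X),2^{1-k}\}^2+4e_{k,t}. \tag{11}$$

Indeed, if none of the $N$ pieces is deep, the first term suffices. Otherwise the largest tolerance belongs to a deep piece, and the second term suffices.

Apply Lemma 1 at $v_k$ with $a_t=\varphi_{k+1}(a_{k,t})$. By Jensen's inequality and the Lipschitz bound,

$$\sum_t\mathbb E_{v_k,t}[\varphi_{k+1}(g_t)]\le\sum_t\mathbb E_{v_{k+1},t}[\varphi_{k+1}(g_t)]+H_k+2\eta2^k\sum_t\mathbb E_{v_k,t}\big[(g_t-a_{k,t})^2\big].$$

After multiplication by $2\eta2^k$, the first term on the right of (11) is exactly $\varphi_{k+1}(g_t)-\varphi_k(g_t)$. Moving it to the left yields

$$\sum_t\mathbb E_{v_k,t}[\varphi_k(g_t)]\le\sum_t\mathbb E_{v_{k+1},t}[\varphi_{k+1}(g_t)]+H_k+8\eta2^k\sum_te_{k,t}.$$

These inequalities telescope over $k$. By Lemma 3,

$$S\le(1+16\eta)G(\hat{\boldsymbol u})+\Lambda V/\eta+224\eta B.$$

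If $G(\hat{\boldsymbol u})\le S$, bound $16\eta G(\hat{\boldsymbol u})$ by $16\eta S$ and apply Lemma 3 i) to obtain (7). If $G(\hat{\boldsymbol u})>S$, Lemma 3 i) alone gives (7).

*Two-scalar feedback.* Now $g_t(\boldsymbol X)-a_{k,t}\le2^{1-k}$ for every proposal from below $v_k$. Let $Y_k=B+\mathbb E\sum_t\mathbb E_{v_k,t}[g_t]$. Apply Lemma 1 at $v_k$ with $a_t=\mathbf 1\{a_{k,t}>\lambda_t\}/\zeta(\lambda_t)$, and take expectations. Jensen's inequality and (2) give

$$\big(1-\eta\ln(N+1)\big)Y_k\le Y_{k+1}+H_k.$$

Iterating and applying Bernoulli's inequality, we obtain $(1-A\eta)Y_0\le Y_K+\sum_kH_k$. Since $Y_0=S+B$ and $Y_K=G(\hat{\boldsymbol u})+B$, Lemma 3 again gives (7).

In both cases $\mathrm{Reg}_T(\boldsymbol u)=L(\bar S-G(\boldsymbol u))$. The theorem follows from Lemma 2, since $A\Lambda=O(\ln N)$ in the first case and $A\Lambda=O(\ln N\ln^2(NT))$ in the second. □

**Theorem 2.** *Suppose Assumption 1 holds and the costs have non-convexity at most $\kappa$. Without knowing $\kappa$, CORA satisfies*

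$$\mathrm{Reg}_T(\boldsymbol u)\le\kappa T+CL\,R(P(\boldsymbol u))$$

*for every plan $\boldsymbol u$. If it plays a sample from its mixture instead of the mean, the term $\kappa T$ disappears, but the workloads in each round sum to one only in expectation.*

*Proof.* We verify (7) for one copy. Encode $\boldsymbol u_t$ by the array $\boldsymbol q_t$ whose $(i,r)$ entry is

$$\min\{1,\ \max\{0,\ Mu_{i,t}-r+1\}\}.$$

Row $i$ sums to $Mu_{i,t}$, and each of its entries is non-decreasing in $u_{i,t}$. Thus $\boldsymbol q_t\in\mathcal K$ and $\|\boldsymbol q_t-\boldsymbol q_{t-1}\|_1=M\|\boldsymbol u_t-\boldsymbol u_{t-1}\|_1$.

If the $(i,r)$ entry is positive, then $u_{i,t}>(r-1)/M$. By (5), every level counted in $\gamma_{i,r}$ is then below $g_{i,t}(r/M)\le g_t(\boldsymbol u_t)+1/M$. No level is counted twice, so

$$\langle\boldsymbol\gamma_t,\boldsymbol q_t\rangle\le g_t(\boldsymbol u_t)+1/M. \tag{12}$$

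Let $\bar{\boldsymbol q}_t=\boldsymbol q_t+1/N$. Expanding the definitions gives

$$\eta\langle\boldsymbol\gamma_t,\boldsymbol p_t-\boldsymbol q_t\rangle=\mathcal D(\bar{\boldsymbol q}_t\|\boldsymbol w_t)-\mathcal D(\bar{\boldsymbol q}_t\|\tilde{\boldsymbol w}_t)+\mathcal D(\boldsymbol w_t\|\tilde{\boldsymbol w}_t). \tag{13}$$

The Pythagorean inequality for Bregman projections gives $\mathcal D(\bar{\boldsymbol q}_t\|\tilde{\boldsymbol w}_t)\ge\mathcal D(\bar{\boldsymbol q}_t\|\boldsymbol w_{t+1})$. By $e^{-y}-1+y\le y^2/2$ and (6),

$$\mathcal D(\boldsymbol w_t\|\tilde{\boldsymbol w}_t)\le\frac{\eta^2M}2\langle\boldsymbol w_t,\boldsymbol\gamma_t^2\rangle\le\frac{\eta^2}2\langle\boldsymbol w_t,\boldsymbol\gamma_t\rangle\le\frac{\eta^2}2\Big(\mathbb Eg_t(\boldsymbol X_t)+\frac1N\Big).$$

Let $\boldsymbol b_t=\ln(N\boldsymbol w_t)$, whose entries lie in $[0,\ln(N+1)]$. The entries of each $\boldsymbol w_t$ and each $\bar{\boldsymbol q}_t$ sum to $2M$. Summation by parts therefore gives

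$$\begin{aligned}\sum_t\big[\mathcal D(\bar{\boldsymbol q}_t\|\boldsymbol w_t)-\mathcal D(\bar{\boldsymbol q}_t\|\boldsymbol w_{t+1})\big]&=\frac1M\sum_t\langle\bar{\boldsymbol q}_t,\boldsymbol b_{t+1}-\boldsymbol b_t\rangle\\&\le\frac1M\Big(\langle\bar{\boldsymbol q}_T,\boldsymbol b_{T+1}\rangle+\sum_{t=2}^T\langle\boldsymbol q_{t-1}-\boldsymbol q_t,\boldsymbol b_t\rangle\Big)\\&\le(2+P(\boldsymbol u))\ln(N+1).\end{aligned}$$

Summing (13) and using (6), (12), and $M=T$, we obtain (7) with $A=1$ and $\Lambda=\ln(N+1)$. Lemma 2 now proves the claim for the sampled version.

Finally, let $\boldsymbol X$ be the mixed proposal in round $t$. For each worker, Jensen's inequality gives

$$f_{i,t}(\mathbb EX_i)\le\breve f_{i,t}(\mathbb EX_i)+\kappa\le\mathbb E\breve f_{i,t}(X_i)+\kappa\le\mathbb Ef_t(\boldsymbol X)+\kappa.$$

Playing the mean thus adds at most $\kappa$ per round. □

The sampled version is a real relaxation of the problem, since its total workload in a single round can range from $0$ to $N$.

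## VI. Performance Limits

The bounds in this section apply to algorithms with full feedback that choose $\boldsymbol x_t\in\mathcal F$ in every round. All cost sequences constructed below satisfy Assumption 1.

### A. Unrestricted Algorithms

**Theorem 3.** *For every $N\ge2$, $T\ge1$, $P\ge0$, and every randomized algorithm, there are linear local costs and a plan $\boldsymbol u$ with $P(\boldsymbol u)\le P$ such that $\mathrm{Reg}_T(\boldsymbol u)\ge LR(P)/16$.*

*Proof.* We use the familiar device of hiding one slightly better option. Let

$$b=1+\lfloor P/2\rfloor,\qquad\mu=\min\Big\{1,\sqrt{b(N-1)\ln N/(2T)}\Big\}.$$

Divide the rounds into at most $b$ consecutive blocks of length at most $\lceil T/b\rceil$. For each block, independently draw a uniformly random worker $J$. Given $J$, in each round of the block independently select one worker. Worker $J$ is selected with probability $(1-\mu)/N$, and each other worker with probability $(1+\mu/(N-1))/N$. The selected worker has cost $Ly$, and the others have cost zero.

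The plan that gives all the work to $J$ in each block has path length at most $2(b-1)\le P$. The expected regret against it in round $t$ is

$$\frac{L\mu}{N-1}\big(1-\mathbb Ex_{J,t}\big). \tag{14}$$

Suppose round $t$ is preceded by $s$ rounds of its block, so $s<T/b$. Let $\mathbb E_0$ denote expectation when the selections in those rounds are uniform. Let $W_j$ be the likelihood ratio of those selections under $J=j$ relative to the uniform law. Then

$$\mathbb E_0W_j^2=\Big(1+\frac{\mu^2}{N-1}\Big)^s\le\sqrt N.$$

Since $\|\boldsymbol x_t\|_2\le1$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Ex_{J,t}=\frac1N\mathbb E_0\sum_jW_jx_{j,t}\le\frac1N\Big(\sum_j\mathbb E_0W_j^2\Big)^{1/2}\le N^{-1/4}.$$

Sum (14) over $t$ and use $b\ge(1+P)/3$. The expected regret is at least $(1-2^{-1/4})LR(P)/\sqrt6\ge LR(P)/16$. Some realization of the costs and the plan attains this bound. □

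### B. Deterministic and Polynomial-Time Algorithms

For constants $\alpha,\tau\in(0,1)$, consider the following promise problem. Given $\beta\in(0,1]$ and a bipartite graph with sides $U$ and $W$, distinguish between two cases.

- **YES:** Some subset of $W$ of size at least $\beta|W|$ has at most $\alpha|U|$ neighbors.
- **NO:** Every subset of $W$ of size at least $\tau\beta|W|$ has at least $(1-\alpha)|U|$ neighbors.

Khot and Saket [17] proved that, for all such $\alpha$ and $\tau$, this problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Their proof is a subexponential-time reduction, so a randomized polynomial-time algorithm for the problem would likewise imply

$$\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta}). \tag{15}$$

**Theorem 4.** *Let $0<\kappa\le L/N$, and consider costs with non-convexity at most $\kappa$ and at most three linear pieces.*

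*i) For every deterministic algorithm, there are such costs and a fixed partition $\boldsymbol u$ with $\mathrm{Reg}_T(\boldsymbol u)\ge(1-1/N)\kappa T$.*

*ii) Normalize $L=1$ and fix $\epsilon\in(0,1)$. Let $T=T(N)$ be polynomially bounded, and let $T(N)$ and the rational number $\kappa=\kappa(N)$ be computable in time polynomial in $N$. Unless (15) holds, no randomized polynomial-time algorithm guarantees $\mathrm{Reg}_T(\boldsymbol u)\le(1-\epsilon)\kappa T$ for all sufficiently large $N$, all such costs, and all fixed partitions $\boldsymbol u$.*

*Proof.* For i), construct the costs by simulating the algorithm. In each round, select a worker with $x_{i,t}\ge1/N$. Give it the cost $\min\{Ly,\kappa\}$, and give all others cost zero. These functions lie between $0$ and $\kappa$, so their non-convexity is at most $\kappa$. The algorithm pays $\kappa T$. Some worker is selected at most $T/N$ times, and giving it all the work costs at most $\kappa T/N$.

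For ii), suppose such an algorithm exists. By decreasing $\epsilon$, we may assume it is rational. We solve the promise problem with $\alpha=\epsilon/4$ and $\tau=\alpha/2$. Instances with bounded $|W|$ are solved by enumeration.

Take $W$ as the set of workers, and let $c=1/\lceil\beta N\rceil$, so that $c\ge1/N\ge\kappa$. For each $e\in U$, define

$$f_i^e(y)=\max\big\{\mathbf 1\{i\text{ is adjacent to }e\}\min\{y,\kappa\},\ \ y-c\big\}.$$

Each $f_i^e$ is non-decreasing and 1-Lipschitz, with at most three linear pieces. It lies between the convex function $\max\{0,y-c\}$ and that function plus $\kappa$. Let

$$F(\boldsymbol x)=\frac1{|U|}\sum_{e\in U}\max_if_i^e(x_i),$$

which can be evaluated in polynomial time.

In the YES case, assign workload $c$ to each of $\lceil\beta N\rceil$ workers in the promised subset. This partition $\boldsymbol u$ has $F(\boldsymbol u)\le\alpha\kappa$.

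In the NO case, we claim that every $\boldsymbol x\in\mathcal F$ has $F(\boldsymbol x)\ge(1-2\alpha)\kappa$. If some $x_i\ge c+\kappa$, then $F(\boldsymbol x)\ge\kappa$. Otherwise every workload is at most $2c$. Let

$$Q=\{i:x_i\ge(1-\alpha)\kappa\}.$$

The workers outside $Q$ carry at most $(1-\alpha)\kappa N\le1-\alpha$ in total. Hence $|Q|\ge\alpha/(2c)\ge\tau\beta N$, and $Q$ has at least $(1-\alpha)|U|$ neighbors. For each such neighbor $e$, we have $\max_if_i^e(x_i)\ge(1-\alpha)\kappa$. Thus $F(\boldsymbol x)\ge(1-\alpha)^2\kappa$, which proves the claim.

Now run the algorithm on the costs $f_{i,t}=f_i^{e_t}$, where $e_1,\dots,e_T$ are independent and uniform in $U$. Accept if $F(\boldsymbol x_t)<(1-2\alpha)\kappa$ for some $t$. In the NO case, we never accept. In the YES case, since $\boldsymbol x_t$ is independent of $e_t$, the regret guarantee gives

$$\mathbb E\Big[\frac1T\sum_tF(\boldsymbol x_t)\Big]\le F(\boldsymbol u)+(1-\epsilon)\kappa\le(1-3\alpha)\kappa.$$

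By Markov's inequality, we accept with probability at least $1-\frac{1-3\alpha}{1-2\alpha}\ge\alpha$. Repeating the experiment $\lceil2/\alpha\rceil$ times solves the promise problem in randomized polynomial time, which implies (15). □

Part i) applies to DOLBIE with any deterministic choice of initial partition and step sizes. To see the size of the gap in part ii), take $\kappa=L/N$ and $T=N^3$. Against the best fixed partition, SPLIT has regret $O(LN\sqrt{\ln N})$, and equal assignment has regret at most $LN^2$. Unless (15) holds, no polynomial-time algorithm can guarantee $(1-\epsilon)LN^2$ for all large $N$.

## VII. Conclusion

For monotone Lipschitz costs, we have determined the minimax regret of online min-max load balancing against arbitrary plans, up to an absolute constant. The rate is the same with and without convexity. Deterministic algorithms, and polynomial-time algorithms under a standard complexity assumption, must instead pay essentially the full non-convexity $\kappa\le L/N$ per round. CORA pays no more than this on top of the minimax rate. It remains open whether the logarithmic loss under two-scalar feedback is necessary, and what regret is attainable when the workers report only their realized costs.
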